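\documentclass[aps,pre,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Mod}{\operatorname{Mod}}

\begin{document}

\title{Community structure of locally grown webs:\\
the exact threshold for thin seams at large branching number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A local recursive rule grows a network by gluing $b$ copies of a fixed motif
around every edge at each generation, at nodes found by random walks of bounded
length. The pseudofractal web is the simplest example. Its communities are
separated by thin seams, which hold a vanishing fraction of the edges. We find
the exact threshold for this property at large branching number $b$. Every rule
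has a \emph{reach} $\Theta$, a rational number computed from the walk lengths
and the effective conductances of the motif. If $\Theta<1$, then for every $b$
the network has nested balanced partitions with polynomially thin seams, and
its modularity tends to one. If $\Theta>1$ and $b$ exceeds an explicit
rule-dependent constant, then with high probability every macroscopic
bipartition cuts a positive fraction of the edges. Joining each new node to the
ends of a $W$-step walk gives $\Theta=W/4$, and for this family we also settle
the marginal case: for every $b\ge100$ the modularity tends to one if and only
if $W\le4$. For $\Theta\ne1$ and large $b$, the same threshold decides whether
the degree-corrected evidence for $K\ge3$ blocks attains the maximal slope
found for the pseudofractal web.
\end{abstract}

\maketitle

\section{Introduction}

Many networks fall into groups of nodes with few edges between
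them~\cite{girvan,fortunato}. Vazquez has argued that such communities need no
built-in difference between nodes, and conjectured that they emerge from growth
by local rules~\cite{emergence}. He measured the effect by the Ramsey community
number $r_\kappa$, the size at which a detection rule first reports communities
with prescribed certainty. He then computed it for rings~\cite{ring}, for the
pseudofractal web~\cite{dgm,web}, and for hierarchical lattices~\cite{rg}. The
calculation for the web rests on one property: the seam between its branches
holds only $O(n^{0.631})$ of the roughly $2n$ edges.

In these examples a few nodes separate a whole branch from the rest, and
general results on minor-free graphs explain a high modularity~\cite{lason}.
Rules that attach nodes by random walks~\cite{local,saramaki,bloem} offer no
such separators. A new edge can jump across a seam, and later walks can use it
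to jump further. Simulations of one such model found communities for walks of
one and two steps, and none for three steps at sizes up to
$1280$~\cite{emergence}. At the nonlocal extreme, preferential attachment
produces expanders~\cite{mihail,mcdiarmid}. Local operations can create
expansion too. The zig-zag construction offsets growth by taking graph
powers~\cite{rvw}, and edge flips or short random walks build expanders of
logarithmic degree~\cite{flips,gotte}. These results do not locate the boundary
between the rules that keep seams thin and those that do not.

Here we locate it, at large branching number, for all rules that glue a fixed
motif along a bounded tree of random walks. The boundary is $\Theta=1$, where
$\Theta$ compares the conductance that a motif adds across a distant gradient
with the number of edges that it adds. Seams are thin for $\Theta<1$ at every
branching number $b$. They are thick for $\Theta>1$ once $b$ exceeds an explicit
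bound. The mean degree is bounded in both phases. For the pseudofractal rule
with $W$-step walks and $b\ge100$, four steps give thin seams and five do not.
Throughout, community structure means thin seams. This is stronger than a
positive block-model evidence, and we make no claim that the evidence is
negative above the threshold.

Section~\ref{sec:model} defines the rules and states the results.
Sections~\ref{sec:thin} and~\ref{sec:thick} treat the two sides of the
threshold. Section~\ref{sec:kappa} draws the consequences for the evidence and
for $r_\kappa$, and Sec.~\ref{sec:conclusions} concludes.

\section{Model and detection rule}
\label{sec:model}

\subsection{Local recursive rules}

A \emph{rule} consists of a finite tree $T$ with a marked edge and a
\emph{motif} $H$. The motif is a loopless multigraph with $m$ edges. Its nodes
are those of $T$ together with at least one \emph{new} node, and every new node
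is joined to $T$ by a path in $H$.

To \emph{apply} the rule at an edge of a graph $G$, map the marked edge onto it
with a uniformly random orientation. Extend this outwards to a map $X:T\to G$,
each further edge of $T$ making an independent simple random walk step. Then
add a fresh copy of $H$, identifying each $i\in T$ with $X_i$. By
reversibility, if the starting edge is uniform then the image of every path in
$T$ is a stationary random walk.

Let $G_0$ be a triangle. To obtain $G_{t+1}$, make $b$ independent applications
at every edge of $G_t$, all exploring $G_t$. Old edges, multiple edges and
loops are kept, and a loop adds two to the degree. The graph $G_t$ is
connected. Its node set $V_t$ has size $n_t$, and its number of edges is
\begin{equation}
E_t=3B^t\asymp n_t,\qquad B=1+bm .
\end{equation}

In the \emph{web of range $W$}, the tree is a path of $W$ edges, the first one
marked, and the motif joins one new node to its two ends. For $W=1$ this is the
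pseudofractal web~\cite{dgm} when $b=1$, and its branching version~\cite{zhang}
when $b>1$. Neither $n_t$, nor $E_t$, nor the expected degree of any node
depends on $W$.

\subsection{The reach of a rule}

Give the edges of $H$ unit conductance and eliminate the new nodes. This
defines effective conductances $c_{ij}\ge0$ between the nodes of $T$:
\begin{equation}
\min_{x\text{ on new nodes}}\ \sum_{uv\in H}(x_u-x_v)^2
=\sum_{\{i,j\}\subset T}c_{ij}(x_i-x_j)^2 .
\label{eq:kron}
\end{equation}
The minimising values are convex combinations of the $x_i$. With $\ell_{ij}$
the distance in $T$, put
\begin{equation}
\Lambda=\sum_{\{i,j\}}c_{ij}\,\ell_{ij},\qquad \Theta=\frac{\Lambda}{m}.
\end{equation}
We call $\Theta$ the \emph{reach}. For a single new node joined to $m$ distinct
nodes of $T$, the nonzero $c_{ij}$ equal $1/m$. Table~\ref{tab:rules} gives
examples. If $T$ is a single edge, as for the deterministic web, then
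$\Theta<1$ whatever the motif.

\begin{table}[t]
\begin{ruledtabular}
\begin{tabular}{lccc}
motif & $\Theta$ & thin, all $b$ & thick, large $b$\\
\hline
node joined to the ends of a $W$-step walk & $W/4$ & $W\le4$ & $W\ge5$\\
chain of $m\ge2$ edges between those ends & $W/m^2$ & $W<m^2$ & $W>m^2$\\
node joined to all $m\ge2$ positions of a walk & $(m^2-1)/(6m)$ & $m\le6$ & $m\ge7$\\
node joined to the ends of $m\ge3$ walks of $\ell$ steps from one node
& $\ell(m-1)/m$ & $\ell=1$ & $\ell\ge2$
\end{tabular}
\end{ruledtabular}
\caption{Reach and seam type for four families. The second and third are
versions, grown by generations, of the bubble and local search models of
Ref.~\cite{emergence}.}
\label{tab:rules}
\end{table}

We shall see that one generation multiplies large-scale conductances by at most
$1+b\Lambda$ and at least $g_b$, where
\begin{equation}
g_0=1,\qquad g_{j+1}=g_j+\Lambda\,\frac{g_j+3}{g_j+3+4\Lambda}.
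\label{eq:g}
\end{equation}
The number $g_b$ increases with $\Lambda$. To estimate it, put
$u_j=4\Lambda/(g_j+3+4\Lambda)\in[0,1]$. Then $g_b=1+\Lambda(b-\sum_{j<b}u_j)$
and $g_{j+1}+3=(g_j+3)(1+u_j/4)$. Since $\ln(1+u/4)\ge2u/9$ on $[0,1]$,
\begin{equation}
1+\Lambda\Bigl[b-\tfrac92\ln\bigl(1+\tfrac14b\Lambda\bigr)\Bigr]
\le g_b\le1+b\Lambda .
\label{eq:gbound}
\end{equation}

\subsection{Seams and their transition}

Let $d_t(v)$ be the degree of $v$ and $\pi_t(v)=d_t(v)/2E_t$. The \emph{volume}
of a node set $S$ is $\pi_t(S)$, and its \emph{seam} $\partial S$ is the set of
edges with exactly one end in $S$. The modularity of a partition is the
fraction of edges inside blocks minus the sum of the squared block
volumes~\cite{newman}. Its maximum over all partitions of $G_t$ is $\Mod_t$.

Constants $c,C>0$ may depend on the rule and on $b$, and may change from line
to line. ``With high probability'' (w.h.p.) refers to $t\to\infty$.

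\begin{theorem}[Thin seams]\label{thm:thin}
Suppose that $\Theta<1$, or that the rule is the web of range $4$. Let $b\ge1$.
For every $t$ there is a random map $\varphi:V_t\to\mathbb R/\mathbb Z$ such
that, for every $K\ge2$, the blocks $V^r=\varphi^{-1}[\frac{r-1}K,\frac rK)$
satisfy
\begin{equation}
\frac{\EE\,\#\{\text{edges between blocks}\}}{E_t}\le CKn_t^{-c},\qquad
\EE\sum_{r=1}^K\Bigl(\pi_t(V^r)-\frac1K\Bigr)^2\le Cn_t^{-c}.
\label{eq:thin}
\end{equation}
In particular $\EE(1-\Mod_t)\le Cn_t^{-c/2}$.
\end{theorem}

The partitions with $K=3,9,27,\dots$ are nested, as in the pseudofractal web.

\begin{theorem}[Thick seams]\label{thm:thick}
Suppose that $g_b>B$. By Eq.~\eqref{eq:gbound} this holds whenever
\begin{equation}
\Theta>1\qquad\text{and}\qquad
b\,(1-1/\Theta)>\tfrac92\ln\bigl(1+\tfrac14b\Lambda\bigr).
\label{eq:cond}
\end{equation}
Then for each fixed $x\in(0,\frac12]$, w.h.p.\ every set $S$ with
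$x\le\pi_t(S)\le1-x$ has $|\partial S|\ge c\,x^{C}E_t$. In particular
$\Mod_t\le1-c$ w.h.p.
\end{theorem}

\begin{corollary}
For every rule with $\Theta\ne1$ and all sufficiently large $b$, $\Mod_t\to1$
in probability if and only if $\Theta<1$. For the web of range $W$ and every
$b\ge100$, this happens if and only if $W\le4$.
\end{corollary}

For the last claim, note that at $W=5$ condition~\eqref{eq:cond} reads
$b>22.5\ln(1+5b/8)$, which holds for $b\ge100$. Increasing $W$ increases $g_b$
and leaves $B$ unchanged.

The reach also sets the rate at which the communities decouple. Let
$\mathcal C_t$ be the least effective conductance between two disjoint sets,
each of volume at least $\frac14$.

\begin{theorem}[Rate]\label{thm:rate}
For every rule with $\Lambda>0$, every $b\ge1$ and every $\varepsilon>0$, w.h.p.
\begin{equation}
\min(g_b,B)-\varepsilon\le\mathcal C_t^{1/t}\le\min(1+b\Lambda,B)+\varepsilon .
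\end{equation}
\end{theorem}

Thus $\mathcal C_t/E_t$ has exponential rate $\min(\Theta,1)+O(b^{-1}\ln b)$ per
generation, for a fixed rule and large $b$.

\subsection{Ancestry}

A \emph{stub} is an end of an edge. We regard a function of nodes as a function
of stubs, so that $\pi_t(f)$ is its average over the $2E_t$ stubs. We write
$\EE_t$ for expectation given the history up to generation $t$. On $G_t$, let
$D$ be the degree matrix, $P$ the random walk matrix, $L=D(I-P)$, and
\[
\DD_t(f)=f^{\mathsf T}Lf=\sum_{uv\in G_t}\bigl(f(u)-f(v)\bigr)^2 .
\]

For each stub of $H$, fix a node $i\in T$ in the same component of $H$, and an
edge of $T$ at $i$. In an application, the image of that edge has a stub at
$X_i$, which we call the \emph{parent} $p(y)$ of the new stub $y$. A stub and
its parent are joined by a path within one copy of the motif. Hence, summing
over the stubs of $G_t$ outside $G_0$,
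\begin{equation}
\sum_y\bigl(f(y)-f(p(y))\bigr)^2\le2m^2\DD_t(f).
\label{eq:parent}
\end{equation}

Let $a_s(y)$ be the first stub of $G_s$ in the sequence $y,p(y),p(p(y)),\dots$.
The fibres of $a_s$ are the \emph{$s$-families}. By stationarity, any $w$ stubs
have on average $bmw$ children in one generation. This number is a sum of
independent terms, one per application, each at most $2m$. So the sizes $w,w'$
of a family in generations $t,t+1$ satisfy $\EE_t w'^{\,k}\le Cw^k$ for $k=2,4$.
Also,
\begin{equation}
\EE_t\,\pi_{t+1}(f\circ a_t)=\pi_t(f).
\label{eq:mart}
\end{equation}
For bounded $f$, the random part of $\pi_{t+1}(f\circ a_t)$ is a sum of $bE_t$
independent terms of size $O(1/E_t)$.

\section{Thin seams below the threshold}
\label{sec:thin}

We give old nodes random phases on a circle and let new nodes interpolate
them. The phases become smooth, and rotation invariance keeps them from
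collapsing to a single value.

\subsection{Construction}

Let $\omega$ be an antisymmetric function on the oriented edges of a graph with
$E$ edges. Write $\|\omega\|^2$ for the sum of $\omega^2$ over edges, $\eta(u)$
for the mean of $\omega$ over the edges leaving $u$, and $\omega(\gamma)$ for its
sum along a walk $\gamma$. The next bound is a form of Ball's Markov type
inequality~\cite{ball}. Its use for circle-valued maps follows
Zolotov~\cite{zolotov}.

\begin{lemma}\label{lem:walk}
For a stationary walk $\gamma$ of $\ell$ steps,
$\EE\,\omega(\gamma)^2\le\ell\|\omega\|^2/E-2\pi(\eta^2)\mathbf 1_{\ell\ge2}$.
\end{lemma}

\begin{proof}
Let $e_1,\dots,e_\ell$ be the steps. For $j<k$, the Markov property and
reversibility give $\EE\,\omega(e_j)\omega(e_k)=-\pi(\eta\,P^{k-1-j}\eta)$. The
cross terms therefore add up to
$-2\sum_{k=2}^{\ell}\pi\bigl(\eta\,(I+P+\dots+P^{k-2})\eta\bigr)$. Each of these
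operators is positive semidefinite, and the first is $I$.
\end{proof}

Fix $s\le t$ and give the nodes of $G_s$ independent uniform phases
$\varphi\in\mathbb R/\mathbb Z$, independent of the growth. On each edge let
$\omega(u,v)\in[-\frac12,\frac12]$ represent $\varphi(u)-\varphi(v)$, with ties
broken by a fixed orientation of the edge. Let $\Phi_j=\|\omega\|^2$ on $G_j$.

Consider an application $X$. Since $T$ has no cycles, there are reals
$x_i\equiv\varphi(X_i)$ with $x_i-x_{i'}$ equal to $\omega$ on the image of each
tree edge $ii'$. Give the new nodes the minimising values in
Eq.~\eqref{eq:kron}, reduced modulo one. Reduction can only lower the energy.
Each difference $x_i-x_j$ is the sum of $\omega$ along the image of a path of
length $\ell_{ij}$. Summing Lemma~\ref{lem:walk} over the applications gives
\begin{equation}
\EE\,\Phi_{j+1}\le(1+b\Lambda)\,\EE\,\Phi_j .
\label{eq:energy}
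\end{equation}
If $\Theta<1$ then $1+b\Lambda<B$, and so
\begin{equation}
\EE\,\Phi_t/E_t\le Ce^{-c(t-s)} .
\label{eq:decay}
\end{equation}

\subsection{The blocks are balanced}
\label{sec:balanced}

\begin{proof}[Proof of Theorem~\ref{thm:thin} for $\Theta<1$]
For $v\in V_s$ put $I_s(v)=\{v\}$. Obtain $I_{j+1}(v)$ from $I_j(v)$ by adding
the new nodes of every application whose tree image meets $I_j(v)$. The initial
phase of $v$ affects only the phases in $I_t(v)$.

The number of applications meeting $I_j(v)$ is a sum of independent indicators,
with mean at most $C$ times the degree sum of $I_j(v)$. Each adds at most $2m$
to that degree sum. The second moment of the degree sum thus grows by at most a
constant factor per generation, and
\[
\chi:=\EE\sum_{v\in V_s}\pi_t(I_t(v))^2\le C^{t-s}\,\EE\sum_{v\in V_s}\pi_s(v)^2 .
\]
Let $m_T<2m$ be the number of stubs of $H$ at nodes of $T$. Expected degrees
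grow by the factor $\Delta=1+bm_T/2<B$, and
$\EE_j\sum_vd_{j+1}(v)^2\le\Delta^2\sum_vd_j(v)^2+CE_j$. Hence
$\EE\sum_v\pi_s(v)^2\le Ce^{-cs}$. Take $t-s=\lfloor\epsilon t\rfloor$ with
$\epsilon>0$ small. Then both $\chi$ and $\EE\Phi_t/E_t$ are at most
$Cn_t^{-c}$.

The construction commutes with rotations of the circle. Given the growth
history, each phase is therefore uniform, and two nodes that lie in no common
$I_t(v)$ have independent phases. Two independent samples from $\pi_t$ thus fall
in the same block with probability at most $1/K+\chi$. This is the second bound
in Eq.~\eqref{eq:thin}.

By the same invariance, given $\omega$ an edge $e$ joins different blocks with
probability at most $K|\omega(e)|$. Cauchy--Schwarz gives the first bound.
Taking $K=\lceil n_t^{c/2}\rceil$ gives the bound on the modularity.
\end{proof}

\subsection{The marginal web}

For the web of range $4$ we have $1+b\Lambda=B$. The missing gain comes from
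fluctuations, which leave nodes of small degree out of balance with their new
neighbours.

\begin{proof}[Proof of Theorem~\ref{thm:thin} for the web of range $4$]
Call a node of $G_j$, $j\ge1$, \emph{young} if it was born in generation $j$.
Young nodes have degree two in $G_j$ and are pairwise nonadjacent in $G_{j+1}$.
Let $\Phi_j^{\rm y}$ be the part of $\Phi_j$ on their edges. In this proof
$\EE_j$ also conditions on the phases.

The extension above gives a function $\tilde\omega$ on $G_{j+1}$. It equals
$\omega$ on old edges, and $\omega(\gamma)/2$ on both edges of the new path from
$X_0$ to $X_4$, where $\gamma=(X_0,\dots,X_4)$. By Lemma~\ref{lem:walk},
\begin{equation}
\EE_j\|\tilde\omega\|^2\le B\Phi_j-bE_j\,\pi_j(\eta^2).
\label{eq:crit1}
\end{equation}
We add one operation. For each young node $z$ of $G_j$, let $\delta_z$ be the sum
of $\tilde\omega$ over the edges leaving $z$. If $d_{j+1}(z)\le4b+4$, subtract
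$\delta_z/d_{j+1}(z)$ from $\varphi(z)$ and from $\tilde\omega$ on those edges.
This lowers $\|\tilde\omega\|^2$ by $\Gamma=\sum_z\delta_z^2/d_{j+1}(z)$, summed
over the adjusted nodes. The change in $\tilde\omega$ also has squared norm
$\Gamma$.

Fix $z$. Let $e_z$ be an edge leaving $z$ on which $|\omega|$ is largest, with
value $\alpha_z$. Every neighbour $v$ of $z$ already had degree at least two in
$G_{j-1}$. So a step from $v$ goes to $z$ with probability at most $\frac13$ if
the edge is single, and at most $\frac12$ if it is double. In the double case
the mean of $\omega$ on the edges from $v$ to $z$ is $-\eta(z)$. Consequently,
for any node $v$, a step from $v$ conditioned to avoid $z$ has mean increment at
most $\alpha_z/2+2|\eta(v)|+|\eta(z)|$ in absolute value.

Now take a walk whose first step is $e_z$. The sum of its first three increments
has mean absolute value at least $\alpha_z-\EE|\eta(X_1)|-\EE|\eta(X_2)|$. The
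fourth step avoids $z$ with conditional probability at least $\frac12$.
Therefore
\begin{equation}
\EE\bigl[|\omega(\gamma)|\mathbf 1_{X_4\ne z}\mid e_z\bigr]
\ge\frac{\alpha_z}4-\sum_{k=0}^3\EE\bigl[|\eta(X_k)|\mid e_z\bigr].
\label{eq:crit2}
\end{equation}

Single out one application at this edge. It contributes
$\xi=\frac12\omega(\gamma)(\mathbf 1_{X_0=z}-\mathbf 1_{X_4=z})$ to $\delta_z$.
Since $\Pr(\xi=0)\ge\frac14$, we have $\operatorname{Var}\xi\ge\frac14\EE\xi^2$.
The other applications add on average at most $2b$ to the degree of $z$, so
with probability at least $\frac12$ they add at most $4b$. Conditioning on them
shows that $z$ contributes at least $c\,\EE\xi^2$ to $\EE_j\Gamma$. Square
Eq.~\eqref{eq:crit2} using $(x-y)_+^2\ge x^2/2-y^2$, and sum over $z$ using
stationarity. The result is
\[
\EE_j\Gamma\ge c\,\Phi^{\rm y}_j-CE_j\,\pi_j(\eta^2).
\]
As $\Gamma\ge0$, we may scale $c$ and $C$ down together until $C\le b$. With
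Eq.~\eqref{eq:crit1} this gives
\begin{equation}
\EE\,\Phi_{j+1}\le B\,\EE\,\Phi_j-c\,\EE\,\Phi_j^{\rm y}.
\label{eq:crit3}
\end{equation}

Suppose that $\EE\Phi_{j+1}>(B-\frac16)\EE\Phi_j$. Then
$\EE\Gamma\le\frac16\EE\Phi_j$. The edges of $G_j$ carry at most
$2\Phi_j+2\Gamma$ of $\Phi_{j+1}$, and $B\ge3$, so
$\EE\Phi^{\rm y}_{j+1}\ge\frac12\EE\Phi_j$. Whether or not the supposition holds,
Eq.~\eqref{eq:crit3} now yields $\EE\Phi_{j+2}\le(B^2-c)\EE\Phi_j$. This proves
Eq.~\eqref{eq:decay}.

The added operation enlarges $I_{j+1}(v)$ only by neighbours of degree at most
$4b+4$, which multiplies its degree sum by at most $4b+5$. It also commutes with
rotations. The argument of Sec.~\ref{sec:balanced} therefore applies unchanged.
\end{proof}

\section{Thick seams above the threshold}
\label{sec:thick}

In this section $\Lambda>0$, and $g$ is any fixed number with $1<g\le g_b$. We
first show that a generation lowers the expected energy of any fixed, diffuse
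current by the factor $g$. We then show that slowly varying functions are few
enough for the gain to apply to all of them at once.

\subsection{The conductance gained in one generation}

An application $a$, with map $X$, defines the quadratic form
$Q_a(f)=\sum_{\{i,j\}}c_{ij}(f(X_i)-f(X_j))^2$. Eliminating the new nodes of
$G_{t+1}$ leaves the Laplacian $L'=L+\sum_aQ_a$ on $V_t$. Split the applications
into $b$ \emph{rounds}, each with one application per edge. By stationarity the
forms in one round have total mean
\begin{equation}
\bar Q=\sum_{\{i,j\}}c_{ij}\,D(I-P^{\ell_{ij}})\preceq\Lambda L .
\label{eq:Qbar}
\end{equation}
Below, inverses are taken on vectors of sum zero.

\begin{lemma}\label{lem:lev}
Every possible application satisfies $Q_a\preceq\Lambda L$ and
$Q_a\preceq4\bar Q$.
\end{lemma}

\begin{proof}
Let $u,v$ be the ends of a walk of length $\ell$. Their effective resistance is
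at most $\ell$, which gives the first bound. For the second it suffices to show
that their resistance is at most $4$ in the network with Laplacian
$D(I-P^\ell)$. We use
\[
\frac1{1-y^k}\le1+\frac1{k(1-y)},
\]
which holds for $0\le y<1$, and for $-1\le y<0$ when $k$ is odd.

For odd $\ell$, apply this with $k=\ell$ to the eigenvalues $y$ of $P$. It bounds
the resistance by $1/d(u)+1/d(v)+\ell/\ell\le3$.

For even $\ell$, note that
$f^{\mathsf T}D(I-P^2)f=\sum_w\sum_{w'\sim w}(f(w')-Pf(w))^2$. Two nodes with a
common neighbour thus have resistance at most $2$ for the Laplacian $D(I-P^2)$.
By the triangle inequality, $u$ and $v$ have resistance at most $\ell$ there.
Taking $k=\ell/2$ and the eigenvalues of $P^2$ gives the bound
$1/d(u)+1/d(v)+\ell/k\le4$.
\end{proof}

Bounds of this kind are what makes random sampling work in spectral
sparsification~\cite{ss}. Here the number of samples per edge is bounded, so we
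control the mean of the inverse rather than the whole spectrum.

\begin{lemma}\label{lem:gain}
For every vector $\mu$ on $V_t$ with sum zero,
\begin{equation}
\EE_t\,\mu^{\mathsf T}L'^{-1}\mu\le g^{-1}\mu^{\mathsf T}L^{-1}\mu
+C\,\mu^{\mathsf T}D^{-1}\mu .
\label{eq:gain}
\end{equation}
\end{lemma}

\begin{proof}
Let $Y$ be the sum of the forms in one round. Let $A\succeq L$ be a fixed form
that vanishes on constants, with $yQ_a\preceq A$ for every possible
application, where $y>0$. Put $x=y/(1+y)$. We claim that
\begin{equation}
\EE\,(A+Y)^{-1}\preceq(A+x\bar Q)^{-1}.
\label{eq:round}
\end{equation}
Let $\psi=(A+x\bar Q)^{-1}\mu$. In
$\mu^{\mathsf T}(A+Y)^{-1}\mu=\max_f[2\mu^{\mathsf T}f-f^{\mathsf T}(A+Y)f]$,
split $\mu$ into $\mu-xY\psi$ and $xY\psi$ and maximise the two parts
separately. This gives
\[
\mu^{\mathsf T}(A+Y)^{-1}\mu\le(\mu-xY\psi)^{\mathsf T}A^{-1}(\mu-xY\psi)
+x^2\psi^{\mathsf T}Y\psi .
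\]
The vector $\mu-xY\psi$ has mean $A\psi$. The applications are independent, and
$Q_aA^{-1}Q_a\preceq Q_a/y$. The right side therefore has mean at most
\[
\psi^{\mathsf T}A\psi+x^2(1+1/y)\,\psi^{\mathsf T}\bar Q\psi
=\psi^{\mathsf T}(A+x\bar Q)\psi ,
\]
which proves Eq.~\eqref{eq:round}.

Let $Y_1,\dots,Y_b$ be the rounds and $\beta_j=(g_j-1)/\Lambda$. Condition on
$Y_{j+2},\dots,Y_b$ and apply Eq.~\eqref{eq:round} to $Y_{j+1}$, with
$A=L+\beta_j\bar Q+Y_{j+2}+\dots+Y_b$. Lemma~\ref{lem:lev} allows
$y=1/\Lambda+\beta_j/4$, and then $x=\beta_{j+1}-\beta_j$ by Eq.~\eqref{eq:g}.
Doing this for $j=0,\dots,b-1$ gives
$\EE_tL'^{-1}\preceq(L+\beta_b\bar Q)^{-1}$.

Finally, $L+\beta_b\bar Q=D(I-P)\,q(P)$, where
$q(\lambda)=1+\beta_b\sum c_{ij}(1+\lambda+\dots+\lambda^{\ell_{ij}-1})$. This
polynomial is at least $1$ on $[-1,1]$, and $q(1)=g_b\ge g$. Hence
$1/[(1-\lambda)q(\lambda)]\le1/[g(1-\lambda)]+C$ on $[-1,1)$, and
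Eq.~\eqref{eq:gain} follows by diagonalising $P$.
\end{proof}

\subsection{Slowly varying functions are few}

We measure the distance of $f$ from a constant by
\[
\osc_t(f)=\min_{\theta\in\mathbb R}\pi_t|f-\theta|
=\max\{\pi_t(\sigma f):|\sigma|\le1,\ \pi_t(\sigma)=0\}.
\]
A direct count of the cuts with $J$ edges gives an entropy of order
$J\ln(E_t/J)$, whereas the concentration available below is only at speed $J$.
The next lemma closes this gap. It uses the fact that resistances between old
nodes decay.

\begin{lemma}\label{lem:net}
There are $c_1,h_0>0$ with the following property. For $0<h\le h_0$ put
\[
\zeta=h^{c_1},\qquad J=hE_{t+1},\qquad
\mathcal K=\{f:V_t\to[0,1]\ :\ \DD_t(f)\le J\}.
\]
Let $\mathcal A_t(h)$ be the event that some $\mathcal N\subset\mathcal K$ with
$\ln|\mathcal N|\le\zeta^2J$ is $6\zeta$-dense in $\mathcal K$ for the seminorm
$\osc_t$. Then $\mathcal A_t(h)$ fails with probability at most $C\zeta$ for
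every $t$. For fixed $h$, it holds w.h.p.
\end{lemma}

\begin{proof}
Put $k=\lceil\epsilon\ln(1/h)\rceil$ and $k'=\lceil2\log_B(1/h)\rceil$. We choose
$\epsilon$ small, then $c_1$ small, then $h_0$ small. In particular $k\le k'$.
If $t\le k$, every $f\in\mathcal K$ varies by at most $\sqrt{n_tJ}\le\zeta$, and
one function suffices.

Otherwise let $s=t-k$ and $s_0=\max(t-k',0)$. If $s_0>0$ put
$o(y)=a_{s_0}(y)$. If $s_0=0$ let $o(y)$ be one fixed node of $G_0$.

\emph{Step 1: passing to ancestors.} Let $\Sigma_j$ be the sum of the squared
sizes of the $s$-families in $G_j$. Then $\EE_j\Sigma_{j+1}\le C\Sigma_j$, so
$\EE\Sigma_t\le C^kE_t\le h^{-1/4}E_t$. Telescope $f(y)-f(a_s(y))$ along the line
of parents. A stub born in generation $j>s$ occurs once for each member of its
$j$-family, and the $j$-families refine the $s$-families. By Cauchy--Schwarz and
Eq.~\eqref{eq:parent}, on the event $\Sigma_t\le h^{-1/2}E_t$,
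\begin{equation}
\pi_t|f-f\circ a_s|\le Ck\sqrt{\Sigma_tJ}/E_t\le\zeta\qquad(f\in\mathcal K).
\label{eq:poinc}
\end{equation}

\emph{Step 2: resistances.} Let $R_j$ denote effective resistance in $G_j$.
Fix a node of $T$ that meets an edge of $H$. The number of applications sending
it to a given node $u$ is a sum of independent indicators with mean $bd_j(u)/2$.
By the Paley--Zygmund inequality, $d_{j+1}(u)\ge\frac54d_j(u)$ with probability
at least $\frac1{12}$. Combine this with Lemma~\ref{lem:gain} for
$\mu=\mathbf 1_u-\mathbf 1_v$. For a large constant $C_0$ and some $q_0<1$, the
quantity
\[
\varrho_j(u,v)=R_j(u,v)+C_0\bigl(1/d_j(u)+1/d_j(v)\bigr)
\]
then satisfies $\EE_j\varrho_{j+1}\le q_0\varrho_j$. It also never increases
with $j$.

Write $\varrho_j(y)=\varrho_j(a_s(y),o(y))$, and let $\Xi_j$ be its sum over the
stubs of $G_j$. A new stub is within distance $m$ of its parent, and after
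generation $s$ the two have the same image under $a_s$. Thus, for $j\ge s_0$,
\begin{equation}
\Xi_{j+1}\le\sum_{y\in G_j}\varrho_{j+1}(y)
+\sum_{y\ \rm new}\bigl[\varrho_j(p(y))+C\mathbf 1_{j<s}\bigr].
\label{eq:Xi}
\end{equation}
The right side has conditional mean at most
$(q_0+bm)\Xi_j+CE_j\mathbf 1_{j<s}$. Since $\Xi_{s_0}\le CE_{s_0}$ and
$q_0+bm<B$, we obtain $\EE\,\Xi_t\le Ce^{-ck}E_t\le\zeta^8E_t$. By Markov's
inequality, the two bounds
\begin{equation}
\Sigma_t\le h^{-1/2}E_t,\qquad\Xi_t\le\zeta^7E_t
\label{eq:good}
\end{equation}
hold except with probability $C\zeta$.

\emph{Step 3: the net.} Assume Eq.~\eqref{eq:good}. Consider the linear map
$f\mapsto f\circ a_s-f\circ o$, from functions modulo constants with norm
$\DD_t^{1/2}$ to $L^2$ of the uniform measure on stubs. Its squared
Hilbert--Schmidt norm is the average of $R_t(a_s(y),o(y))$, which is at most
$\zeta^7$. So at most $\zeta^5J$ of its singular values exceed $\zeta/\sqrt J$.

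Modulo constants, the functions $f\circ o$ span a space of dimension zero if
$s_0=0$, and at most $n_{s_0}\le2h^2E_t\le\zeta^5J$ otherwise. Hence, in $L^2$
modulo constants, every $f\circ a_s$ with $f\in\mathcal K$ lies within $\zeta$ of
the unit ball of one space of dimension at most $2\zeta^5J$. That ball is
covered by at most $(3/\zeta)^{2\zeta^5J}\le e^{\zeta^2J}$ balls of radius
$\zeta$. By Eq.~\eqref{eq:poinc}, the $L^1$ balls of radius $3\zeta$ with the same
centres cover $\mathcal K$ modulo constants. Choosing a member of $\mathcal K$
from each ball that meets it gives $\mathcal N$.

\emph{Step 4: fixed $h$.} Now let $t\to\infty$, so that $s_0>0$, and let
constants depend on $h$. Let $w_*$ be the size of the largest $s_0$-family in
$G_t$. The fourth-moment bound for families gives $\EE w_*^2=O(E_t^{1/2})$. We
check that resampling one application made on $G_j$ changes both $\Sigma_{j+1}$
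and the right side of Eq.~\eqref{eq:Xi} by $O(w_*)$.

This is clear for $\Sigma_{j+1}$. It is also clear for the sum over new stubs,
whose terms are bounded. For the degree terms, note that at most $2d_j(u)w_*$
stubs $y$ have $a_s(y)$ or $o(y)$ at a given node $u$. The resistance terms add
up to $\operatorname{tr}(ML'^{-1})$, where by Eq.~\eqref{eq:parent}
\[
M(f)=\sum_{y\in G_j}\bigl(f(a_s(y))-f(o(y))\bigr)^2\le Cw_*\DD_j(f).
\]
Deleting one application changes $L'^{-1}$ by a positive semidefinite matrix of
rank at most $|T|$ that is bounded by $L^{-1}$. So the trace changes by $O(w_*)$.

By the Efron--Stein inequality, both quantities have mean conditional variance
$O(E_t^{3/2})$. In each of the at most $k'$ generations they are therefore within
$o(E_t)$ of their conditional means, in probability. The recursions of Steps~1
and~2 then give Eq.~\eqref{eq:good} w.h.p.
\end{proof}

\subsection{All cuts at once}

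Define
\begin{equation}
U_t(h)=\max_{f:V_t\to[0,1]}\Bigl[\osc_t(f)-\frac{\DD_t(f)}{hE_t}\Bigr]
\in[0,\tfrac12].
\end{equation}
Taking $f=\mathbf 1_S$ shows that, for every set $S$,
\begin{equation}
\frac{|\partial S|}{hE_t}\ge\min\{\pi_t(S),1-\pi_t(S)\}-U_t(h).
\label{eq:cut}
\end{equation}

We use the following inequality of Boucheron, Lugosi and Massart~\cite{blm}. Let
$F$ be a function of independent variables, and let $F^{(a)}$ be its value after
the $a$th variable is resampled. Suppose that
$\sum_a\EE'(F-F^{(a)})_+^2\le v$ always, where $\EE'$ averages over the
resampling only. Then $\Pr(F>\EE F+u)\le e^{-u^2/4v}$ for all $u>0$.

\begin{lemma}\label{lem:step}
Let $\rho=B/g$ and $h\le h_0$. On $\mathcal A_t(h)$,
\[
\EE_t\,U_{t+1}(h)\le U_t(\rho h)+C\sqrt\zeta .
\]
\end{lemma}

\begin{proof}
Let $f$ attain $U_{t+1}(h)$. Then $\DD_{t+1}(f)\le J$. So the restrictions to
$V_t$ of $f$, and of $|f-\theta|$ for $\theta\in[0,1]$, lie in $\mathcal K$.

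\emph{Change of measure.} By Eq.~\eqref{eq:parent},
\[
\osc_{t+1}(f)\le\osc_t(f)+C\sqrt h+Z,\qquad
Z=\max_{f'\in\mathcal K}\bigl[\pi_{t+1}(f'\circ a_t)-\pi_t(f')\bigr].
\]
By Eq.~\eqref{eq:mart} and Hoeffding's inequality, the maximum over
$\mathcal N$ alone has mean at most $C\sqrt{\ln|\mathcal N|/E_t}\le C\zeta$. Up
to a constant, each $f'\in\mathcal K$ is within $C\sqrt\zeta$ of $\mathcal N$ in
$L^2(\pi_t)$. The $t$-families in $G_{t+1}$ have bounded second moments, so
Cauchy--Schwarz gives $\EE_tZ\le C\sqrt\zeta$.

For each $f_0\in\mathcal N$ choose $\sigma$ with $|\sigma|\le1$, $\pi_t(\sigma)=0$
and $\pi_t(\sigma f_0)=\osc_t(f_0)$. For one of these,
$\osc_t(f)\le\pi_t(\sigma f)+12\zeta$. Hence
\begin{equation}
U_{t+1}(h)\le\max_\sigma F_\sigma+Z+C\zeta,\qquad
F_\sigma=\max_{f'\in\mathcal K}
\Bigl[\pi_t(\sigma f')-\frac{f'^{\mathsf T}L'f'}{J}\Bigr].
\label{eq:F}
\end{equation}

\emph{The mean of $F_\sigma$.} Let $f_*$ maximise
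$\pi_t(\sigma f')-g\DD_t(f')/J$ over $[0,1]^{V_t}$, with value $F_*$. Since
$J/g=\rho hE_t$, we have $F_*\le U_t(\rho h)$. Put $\mu=Lf_*$.

Where $0<f_*(v)<1$, optimality gives $\mu(v)=J\pi_t(v)\sigma(v)/2g$. Where
$f_*(v)=1$ it gives $\mu(v)\le J\pi_t(v)\sigma(v)/2g$, and $\mu(v)\ge0$ because
$v$ is a maximum of $f_*$. The case $f_*(v)=0$ is symmetric. So
$|\mu|\le J\pi_t/2g$ everywhere, and $\mu^{\mathsf T}D^{-1}\mu\le J^2/E_t$.

Optimality also gives
$\pi_t(\sigma(f'-f_*))\le(2g/J)\,\mu^{\mathsf T}(f'-f_*)$ for every
$f'\in[0,1]^{V_t}$. Combining this with
$2g\mu^{\mathsf T}f'-f'^{\mathsf T}L'f'\le g^2\mu^{\mathsf T}L'^{-1}\mu$, we find
\[
F_\sigma\le F_*+\frac{g^2}{J}
\bigl[\mu^{\mathsf T}L'^{-1}\mu-g^{-1}\mu^{\mathsf T}L^{-1}\mu\bigr].
\]
Lemma~\ref{lem:gain} now yields $\EE_tF_\sigma\le U_t(\rho h)+Ch$.

\emph{Concentration.} Let $f'$ attain $F_\sigma$. If application $a$ is replaced
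by an independent copy with form $\hat Q_a$, then $F_\sigma$ falls by at most
$\hat Q_a(f')/J$. We have $\hat Q_a(f')\le m$, and by Eq.~\eqref{eq:Qbar}
$\sum_a\EE'\hat Q_a(f')\le b\Lambda\DD_t(f')\le b\Lambda J$. The inequality of
Ref.~\cite{blm} therefore applies with $v=C/J$, and a union bound gives
\[
\EE_t\max_\sigma(F_\sigma-\EE_tF_\sigma)\le C\sqrt{\ln|\mathcal N|/J}\le C\zeta .
\]
(If $|\mathcal N|=1$ the left side is zero.) Substituting these bounds in
Eq.~\eqref{eq:F} proves the lemma.
\end{proof}

\subsection{Iteration}

Put $c_2=c_1/2$. Lemmas~\ref{lem:net} and~\ref{lem:step} give
$\EE U_{t+1}(h)\le\EE U_t(\rho h)+Ch^{c_2}$. After enlarging $C$, this holds for
all $h>0$. On the triangle, $U_0(h)\le Ch^{c_2}$. For $\rho\neq1$, summing a
geometric series gives
\begin{equation}
\EE\,U_t(h)\le C\bigl[h\max(1,\rho^t)\bigr]^{c_2}\qquad\text{for all }t
\text{ and }h .
\label{eq:U}
\end{equation}

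\begin{proof}[Proof of Theorem~\ref{thm:thick}]
Take $g=g_b$, so that $\rho<1$. Fix $h\le h_0$. Resampling one application
changes $U_{t+1}(h)$ by $O(1/(hE_t))$, so its conditional variance tends to zero.
Since $\mathcal A_t(h)$ holds w.h.p., Lemma~\ref{lem:step} gives
$U_{t+1}(h)\le U_t(\rho h)+Ch^{c_2}$ w.h.p. Thus, for each fixed $k$, w.h.p.
\[
U_t(h)\le U_{t-k}(\rho^kh)+Ch^{c_2},
\]
with $C$ independent of $k$ and $h$. By Eq.~\eqref{eq:U}, the first term exceeds
$h^{c_2}$ with probability at most $C\rho^{kc_2}$. Since $k$ is arbitrary,
$U_t(h)\le C_1h^{c_2}$ w.h.p., for a constant $C_1$.

Taking $h=\min\{h_0,(x/2C_1)^{1/c_2}\}$ in Eq.~\eqref{eq:cut} gives the seam
bound. For the modularity, a partition with a block of volume at least
$\frac13$ scores at most $\frac89$. In any other partition some union of blocks
has volume in $[\frac13,\frac23]$, and its seam consists of edges between
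blocks.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
For the lower bound, take any $g$ with $1<g<\min(g_b,B)$, and $h=\rho^{-t}/t$. By
Eq.~\eqref{eq:U}, $U_t(h)\le\frac18$ w.h.p. A potential equal to $0$ and $1$ on
two sets of volume at least $\frac14$ has $\osc_t\ge\frac14$. Its energy is
therefore at least $hE_t/8=3g^t/8t$.

For the upper bound, the largest $\pi_t(v)$ tends to zero in probability by
Sec.~\ref{sec:balanced}, whose degree estimate holds for every rule. So
admissible sets exist w.h.p., and $\mathcal C_t\le E_t$. This settles
$\Theta\ge1$.

If $\Theta<1$, take the phases of Theorem~\ref{thm:thin} at generation
$t_1=\lfloor\sqrt t\rfloor$ and keep extending them up to generation $t$. For a
fixed Lipschitz function $\psi$ on the circle, Eqs.~\eqref{eq:parent}
and~\eqref{eq:mart} give
\[
\EE\bigl|\pi_{j+1}(\psi\circ\varphi)-\pi_j(\psi\circ\varphi)\bigr|
\le C\sqrt{\EE\Phi_{j+1}/E_{j+1}}+CE_j^{-1/2}.
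\]
The sum over $j\ge t_1$ tends to zero, by Eq.~\eqref{eq:decay}. The phases thus
remain asymptotically uniform under $\pi_t$. W.h.p.\ the preimages of $[0,0.3]$
and $[0.5,0.8]$ both have volume at least $\frac14$. A $5$-Lipschitz function of
the phase separates them, so $\mathcal C_t\le25\Phi_t$. By
Eq.~\eqref{eq:energy}, $\EE\Phi_t\le E_{t_1}(1+b\Lambda)^t$, and Markov's
inequality completes the proof.
\end{proof}

\section{The evidence and the Ramsey community number}
\label{sec:kappa}

Reference~\cite{web} scores a partition by a degree-corrected~\cite{karrer}
evidence ratio. Let $e_{rs}$ be the block-pair edge counts and $\kappa_r$ the
block degree sums. Put $\Omega_{rs}=\kappa_r\kappa_s/2E_t$ for $r\ne s$, and
$\Omega_{rr}=\kappa_r^2/4E_t$. For a fixed prior parameter $\alpha>0$,
\[
R_{\rm dc}=\frac{\prod_{r\le s}z(e_{rs},\Omega_{rs})}{z(E_t,E_t)},\qquad
z(e,\Omega)=\frac{\alpha^\alpha\,\Gamma(e+\alpha)}
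{\Gamma(\alpha)\,(\Omega+\alpha)^{e+\alpha}} .
\]
Fix the number of blocks $K$. Since $\Omega_{rs}\ge e_{rs}^2/2E_t$ and
$\ln(1+x)\le\sqrt x$, we have $e_{rs}\ln(1+\alpha/\Omega_{rs})=O(\sqrt{E_t})$
whenever $e_{rs}>0$. Stirling's formula then gives, uniformly over partitions,
\[
\ln R_{\rm dc}=E_t\,\mathcal I+O(\sqrt{E_t}),
\]
where $\mathcal I\le\ln K$ is the mutual information between the block labels at
the two ends of a random oriented edge. The branch partitions of the
pseudofractal web attain the slope $\ln K$~\cite{web}. By Eq.~\eqref{eq:thin}, so
does every rule covered by Theorem~\ref{thm:thin}:
\begin{equation}
\max_{K\text{ blocks}}\ \ln R_{\rm dc}/E_t\longrightarrow\ln K
\qquad\text{in probability}.
\end{equation}

Under Theorem~\ref{thm:thick}, and for $K\ge3$, this maximum is instead at most
$\ln K-c_K$ w.h.p., for some $c_K>0$. Indeed, $\mathcal I=\ln K$ requires uniform
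labels, with the label at one end the image of the other under an involution. By
compactness, a partition with $\mathcal I$ close to $\ln K$ has edge statistics
close to this form. An orbit of the involution then gives a set of volume near
$1/K$ or $2/K$ with an arbitrarily small seam fraction, which
Theorem~\ref{thm:thick} excludes.

Now consider the detection rule that reports communities when $\Mod_t\ge q$.
Following Ref.~\cite{emergence}, for $q,\epsilon\in(0,1)$ put
\[
r_\kappa(q,\epsilon)=\min\{n_t:\ \Pr(\Mod_t\ge q)\ge1-\epsilon\}.
\]
Under Theorem~\ref{thm:thin}, Markov's inequality gives
\begin{equation}
r_\kappa(q,\epsilon)\le C\,[\epsilon(1-q)]^{-C}.
\end{equation}
Under Theorem~\ref{thm:thick}, the event $\Mod_t\ge q>\frac89$ yields a set of
volume in $[\frac13,\frac23]$ with at most $(1-q)E_t$ seam edges. Then
$U_t(6(1-q))\ge\frac16$ by Eq.~\eqref{eq:cut}. By Eq.~\eqref{eq:U} this has
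probability at most $C(1-q)^{c_2}$ at every generation. So, for each $\epsilon$,
\begin{equation}
r_\kappa(q,\epsilon)=\infty\qquad\text{for all $q$ sufficiently close to $1$}.
\end{equation}

\section{Conclusions}
\label{sec:conclusions}

The thin seams of the pseudofractal web reflect an inequality between two
growth rates: its volume triples in each generation, while its conductance grows
only by the factor $3/2$. We have shown that the same comparison governs local
recursive rules in general.

There are four conclusions. (1)~Every rule with reach $\Theta<1$ builds nested
communities with polynomially thin seams, at any branching number. (2)~Every
rule with $\Theta>1$ has only thick macroscopic seams once the branching number
satisfies Eq.~\eqref{eq:cond}. (3)~For $\Theta>0$, the relative conductance
between macroscopic parts has rate $\min(\Theta,1)+O(b^{-1}\ln b)$ per
generation. (4)~For the web of range $W$ with $b\ge100$, the transition lies
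exactly between $W=4$ and $W=5$, although the size, the edge count and the
expected degrees do not depend on $W$.

The theorems do not decide the marginal case $\Theta=1$ for general rules. Nor do
they give the threshold at small branching number, or for growth one node at a
time. The marginal web shows that sampling fluctuations lower the conductance,
so we expect the threshold in those regimes to lie above $\Theta=1$ and to depend
on further details of the motif.

\begin{thebibliography}{99}
\bibitem{girvan} M. Girvan and M. E. J. Newman, Proc. Natl. Acad. Sci. USA
\textbf{99}, 7821 (2002).
\bibitem{fortunato} S. Fortunato, Phys. Rep. \textbf{486}, 75 (2010).
\bibitem{emergence} A. Vazquez, Emergence of network communities driven by local
rules, arXiv:2501.17042.
\bibitem{ring} A. Vazquez, The ring wants to be broken, arXiv:2607.01967.
\bibitem{dgm} S. N. Dorogovtsev, A. V. Goltsev, and J. F. F. Mendes, Phys. Rev. E
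\textbf{65}, 066122 (2002).
\bibitem{web} A. Vazquez, Community structure of the pseudofractal web,
arXiv:2607.03010.
\bibitem{rg} A. Vazquez, The Ramsey community number as a renormalization-group
crossing, arXiv:2607.05954.
\bibitem{lason} M. Laso\'n and M. Sulkowska, Modularity of minor-free graphs,
J. Graph Theory \textbf{102}, 728 (2023).
\bibitem{local} A. Vazquez, Phys. Rev. E \textbf{67}, 056104 (2003).
\bibitem{saramaki} J. Saram\"aki and K. Kaski, Physica A \textbf{341}, 80 (2004).
\bibitem{bloem} B. Bloem-Reddy and P. Orbanz, J. R. Stat. Soc. B \textbf{80}, 871
(2018).
\bibitem{mihail} M. Mihail, C. Papadimitriou, and A. Saberi, J. Comput. Syst.
Sci. \textbf{72}, 239 (2006).
\bibitem{mcdiarmid} C. McDiarmid, K. Rybarczyk, F. Skerman, and M. Sulkowska,
Note on edge expansion and modularity in preferential attachment graphs,
arXiv:2601.05953.
\bibitem{rvw} O. Reingold, S. Vadhan, and A. Wigderson, Ann. Math. \textbf{155},
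157 (2002).
\bibitem{flips} Z. Allen-Zhu, A. Bhaskara, S. Lattanzi, V. Mirrokni, and
L. Orecchia, Expanders via local edge flips, arXiv:1510.07768.
\bibitem{gotte} T. G\"otte, K. Hinnenthal, C. Scheideler, and J. Werthmann,
Time-optimal construction of overlay networks, arXiv:2009.03987.
\bibitem{zhang} Z. Zhang, L. Rong, and S. Zhou, Physica A \textbf{377}, 329
(2007).
\bibitem{newman} M. E. J. Newman, Proc. Natl. Acad. Sci. USA \textbf{103}, 8577
(2006).
\bibitem{ball} K. Ball, Geom. Funct. Anal. \textbf{2}, 137 (1992).
\bibitem{zolotov} V. Zolotov, Markov type constants, flat tori and Wasserstein
spaces, arXiv:1610.04886.
\bibitem{ss} D. A. Spielman and N. Srivastava, SIAM J. Comput. \textbf{40}, 1913
(2011).
\bibitem{blm} S. Boucheron, G. Lugosi, and P. Massart, Concentration inequalities
using the entropy method, Ann. Probab. \textbf{31}, 1583 (2003).
\bibitem{karrer} B. Karrer and M. E. J. Newman, Phys. Rev. E \textbf{83}, 016107
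(2011).
\end{thebibliography}

\end{document}
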